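# A Short Proof of Fast Rates for Offline KL-Regularized Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit offline equilibrium learning in two-player zero-sum Markov games with KL regularization. Chen et al. (2026) showed that ROSE, a fitted Q-iteration method without pessimism, has duality gap $\widetilde{\mathcal O}(1/n)$ under unilateral concentrability. We give a short, self-contained proof. Its main step is a deterministic inequality: the duality gap is at most $2\eta^{-1}\mathbb E[\cosh(\eta Z)-1]$, where $Z$ is the sum of the Bellman residuals along a trajectory of the learned policy. One change of measure and one least-squares estimate finish the argument. The resulting bound saves a factor of the horizon and allows arbitrary reference policies. The same inequality gives an $\mathcal O(1/T^2)$ optimization error for the self-play variant SOS-MD.

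## 1. Introduction

Offline reinforcement learning builds policies from previously collected data. In a two-player zero-sum Markov game, the goal is a pair of policies that neither opponent can exploit. The difficulty is distribution shift, since an opponent may steer play toward regions that the data barely cover. Pessimistic algorithms handle this at rate $\widetilde{\mathcal O}(1/\sqrt n)$, provided the data cover unilateral deviations from an equilibrium (Cui and Du, 2022; Zhong et al., 2022).

Chen et al. (2026, Theorem 6.3) obtained the rate $\widetilde{\mathcal O}(1/n)$ without pessimism, when both players pay a KL penalty of weight $\eta^{-1}$ for leaving a reference policy. Their proof compares the learned policy with the true equilibrium. This requires stability estimates for equilibria, best responses and values, followed by a recursion for the Q-function error.

In this work, we compare each deviation directly with the *learned* policy, and none of those estimates is needed. Our contributions, summarized in Table 1, are the following.

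1. **A Residual Bound on the Duality Gap.** A telescoping sum and $\log x\le x-1$ bound the gap by a quantity quadratic in the Bellman residuals (Lemma 5.4).
2. **A Short Proof of the Fast Rate.** Theorem 5.2 contains the main theorem of Chen et al., with $H^4$ in place of $H^5$. It also covers stochastic reference policies, which their side condition excludes (Remark 5.3).
3. **Self-Play from the Same Bound.** The last iterate of SOS-MD is an exact equilibrium for slightly perturbed payoffs, so the same proof applies to it (Corollary 5.8).

**Table 1.** Comparison of guarantees. Here $\lambda=1+\eta^{-1}\log(1/\alpha)$, where $\alpha$ is the infimum of the positive reference probabilities, and $B$ bounds the function class.

| Analysis | Range of $\eta$ | Reference policies | Statistical error | Optimization error |
|---|---|---|---|---|
| Chen et al. (2026) | $\eta\le 1/(4H^2\lambda)$ | deterministic | $\widetilde{\mathcal O}(\eta H^5C_{\rm uni}/n)$ | $\widetilde{\mathcal O}(\eta H^4/\sqrt T)$ |
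| This paper, $B=H$ | $\eta\le 1/(4H^2)$ | arbitrary | $\widetilde{\mathcal O}(\eta H^4C_{\rm uni}/n)$ | $\mathcal O(\eta H^4/T^2)$ |

## 2. Related Work

**Offline KL-regularized games.** The setting, both algorithms and the target theorem are due to Chen et al. (2026). Their analysis extends the equilibrium-stability argument of Zhang et al. (2026) for one-step games. We know of no other proof of the multi-step result.

**KL-regularized MDPs.** Expressing suboptimality as a KL divergence is standard (Mei et al., 2020), and identity (7) below is of this type. Zhao et al. (2025) bound suboptimality by squared Bellman errors under optimism. The closest precedent for Lemma 5.4 is the path-space pessimism lemma of Liu (2026). It treats the residual as a reward perturbation, sums it along a trajectory, and applies the Donsker–Varadhan inequality. That lemma concerns one agent and residuals of one sign. Ours takes the same viewpoint with two players and residuals of either sign, and uses a cancellation between the players.

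**Likelihood ratios and regression.** Bounded ratios between Gibbs policies are used in place of pessimism by Wu et al. (2025), Chen et al. (2026) and Hao et al. (2026). Lemma 5.5 is this known argument. Lemma 5.6 is the usual exponential-moment analysis of least squares (see Zhang, 2023). We prove both in full.

**Regularized self-play.** Logit responses contract under strong regularization, a classical fact (McKelvey and Palfrey, 1995) that underlies Lemma 5.7. Related updates converge linearly on a known game when run with constant stepsizes (Cen et al., 2021; Sokota et al., 2023).

## 3. Preliminaries

### 3.1 Two-Player Zero-Sum Markov Games

The game has horizon $H$, a possibly infinite state space, finite action sets $\mathcal A_1,\mathcal A_2$, transition kernels $P_h$ and initial distribution $\rho$. Write $z_h=(s_h,a_{h,1},a_{h,2})$. At step $h$, Player 2 pays Player 1 the reward $r_h^\star(z_h)\in[0,1]$. A pair of Markov policies $\pi=(\pi_1,\pi_2)$ induces a trajectory law $\mathbb P^\pi$, with expectation $\mathbb E^\pi$. The Bellman backup of a function $V$ is
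$$(\mathcal T_hV)(z)=r_h^\star(z)+\mathbb E_{s'\sim P_h(\cdot|z)}V(s').$$

### 3.2 KL-Regularized Objective

Fix $\eta>0$ and reference policies $\pi^{\rm ref}_1,\pi^{\rm ref}_2$. Leaving the support of the reference incurs an infinite penalty, so we consider only actions in that support. The objective and the duality gap are
$$J(\pi)=\mathbb E^\pi\sum_{h=1}^H\Big[r_h^\star(z_h)-\eta^{-1}{\rm KL}(\pi_{h,1}\|\pi^{\rm ref}_{h,1})(s_h)+\eta^{-1}{\rm KL}(\pi_{h,2}\|\pi^{\rm ref}_{h,2})(s_h)\Big],$$
$${\rm Gap}(\pi)=\max_{\pi_1'}J(\pi_1',\pi_2)-\min_{\pi_2'}J(\pi_1,\pi_2').$$
This is the gap used by Chen et al., because a single Markov best response is optimal from every initial state.

### 3.3 Regularized Nash Equilibrium

A bounded function $f(s,a_1,a_2)$ defines at each $(h,s)$ the *stage game*
$$\max_p\min_q\ \Big\{f(s,p,q)-\eta^{-1}{\rm KL}\big(p\|\pi^{\rm ref}_{h,1}(\cdot|s)\big)+\eta^{-1}{\rm KL}\big(q\|\pi^{\rm ref}_{h,2}(\cdot|s)\big)\Big\},$$
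where a distribution in an argument of $f$ denotes an average. This game is strictly concave–convex. Its unique equilibrium is characterized by the Gibbs equations
$$p\propto\pi^{\rm ref}_{h,1}(\cdot|s)\,e^{\eta f(s,\cdot,q)},\qquad q\propto\pi^{\rm ref}_{h,2}(\cdot|s)\,e^{-\eta f(s,p,\cdot)}.\tag{1}$$
Either player can play the reference at no penalty, so the stage value $V_h^f$ satisfies
$$\inf f\le V_h^f(s)\le\sup f.\tag{2}$$

The regularized Nash equilibrium $\pi^*$ consists of the stage equilibria of $Q_h^*=\mathcal T_hV^*_{h+1}$, where $V_h^*$ is the stage value of $Q_h^*$ and $V^*_{H+1}=0$. By (2) and induction, $0\le Q_h^*\le H$.

### 3.4 Offline Learning with Function Approximation

The data are $n$ i.i.d. trajectories. At step $h$ they give samples $(z_{i,h},r_{i,h},s'_{i,h})$ with $z_{i,h}\sim\mu_h$ and $s'_{i,h}\sim P_h(\cdot|z_{i,h})$. The observed reward $r_{i,h}$ is $r_h^\star(z_{i,h})$ plus independent, centered, $1$-sub-Gaussian noise.

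The learner uses classes $\mathcal Q_1,\dots,\mathcal Q_H$. Each contains at most $N$ functions, bounded in absolute value by some $B\ge H$. We assume *completeness*: $\mathcal T_h\hat V_{h+1}\in\mathcal Q_h$ for every value estimate $\hat V_{h+1}$ that the algorithm under study produces.

Chen et al. make these assumptions with $\mathcal Q_h=\mathcal Q$ and $B=H\lambda$. Finiteness and boundedness appear in their Appendix B.

## 4. Method: ROSE and SOS-MD

**Regularized Offline Sequential Equilibrium (ROSE).** Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:

1. Choose $\hat Q_h\in\arg\min_{f\in\mathcal Q_h}\sum_{i=1}^n\big(f(z_{i,h})-r_{i,h}-\hat V_{h+1}(s'_{i,h})\big)^2$.
2. Let $\hat\pi_h$ and $\hat V_h$ be the stage equilibrium and stage value of $\hat Q_h$.

**Sequential Offline Self-play Mirror Descent (SOS-MD).** This variant replaces step 2 by $T\ge1$ mirror-descent updates with stepsizes $\eta\beta_t$, where $\beta_t=2/(t+2)$. Fix $(h,s)$ and let $G$ be the matrix $\hat Q_h(s,\cdot,\cdot)$. The iterates are $p_t\propto\pi^{\rm ref}_{h,1}e^{\eta x_t}$ and $q_t\propto\pi^{\rm ref}_{h,2}e^{-\eta y_t}$, where $x_0=0$, $y_0=0$ and
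$$x_{t+1}=(1-\beta_t)x_t+\beta_tGq_t,\qquad y_{t+1}=(1-\beta_t)y_t+\beta_tG^\top p_t.\tag{3}$$
The output is $\pi_h^{(T)}(\cdot|s)=(p_T,q_T)$, and $\hat V_h(s)$ is the stage objective of $\hat Q_h$ at this pair.

## 5. Theoretical Analysis

We first state the guarantee for ROSE and the three lemmas behind it. Sections 5.2 and 5.3 treat SOS-MD and are not needed for the main theorem.

### 5.1 Statistical Efficiency

**Assumption 5.1 (Unilateral Concentrability).** For every $\pi$ with $\pi_1=\pi_1^*$ or $\pi_2=\pi_2^*$, every $h$, and all $f,g\in\mathcal Q_h$,
$$\mathbb E^\pi\big[(f-g)^2(z_h)\big]\le C_{\rm uni}\,\mathbb E_{\mu_h}\big[(f-g)^2\big].$$

Chen et al. assume $\mathbb E^\pi D^2(z_h)\le C_{\rm uni}$ for these policies, where $D^2(z)=\sup_{f,g}(f-g)^2(z)/\mathbb E_{\mu_h}[(f-g)^2]$. Assumption 5.1 is the consequence that their proof uses.

**Theorem 5.2.** *Suppose Assumption 5.1 holds. Let $\eta>0$, $\delta\in(0,1)$ and $\iota=\log(HN^2/\delta)$. With probability at least $1-\delta$, the output of ROSE satisfies*
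$${\rm Gap}(\hat\pi)\le 32\,e^{5\eta HB}\,\frac{\eta H^2B^2\,C_{\rm uni}\,\iota}{n}.$$
*In particular, if $\eta\le1/(4HB)$, then ${\rm Gap}(\hat\pi)\le112\,\eta H^2B^2C_{\rm uni}\,\iota/n$.*

For $B=H\lambda$, the condition $\eta\le 1/(4HB)$ is exactly the side condition of Chen et al., and the bound becomes
$${\rm Gap}(\hat\pi)\le\frac{112\,\lambda^2\,\eta H^4\,C_{\rm uni}\log(H|\mathcal Q|^2/\delta)}{n}.$$
This implies their Theorem 6.3, whose bound is $\widetilde{\mathcal O}\big((\eta H^5+\eta^3H^9)C_{\rm uni}\log(|\mathcal Q|/\delta)/n\big)$ with powers of $\lambda$ absorbed in $\widetilde{\mathcal O}$.

**Remark 5.3 (The original hypotheses).** The side condition of Chen et al. rearranges to $\eta+\log(1/\alpha)\le1/(4H^2)$. It therefore forces $\alpha\ge e^{-1/4}>1/2$. Every reference distribution is then a point mass, and the gap is zero.

Our proof does not use this degeneracy. By (2), backups respect the ranges $[0,H-h+1]$, so $B=H$ is compatible with completeness for any reference policies. For such classes, Theorem 5.2 gives the fast rate whenever $\eta\le1/(4H^2)$, with no dependence on $\alpha$.

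There is also a point of convention. Their definition of $D^2$ omits pairs with zero denominator, while their proof applies the resulting inequality to all pairs. We follow their proof, reading $x/0=\infty$ for $x>0$. Under the literal definition their theorem remains true, by the degeneracy above.

*Proof Sketch.* Define the Bellman residuals and their sum along a trajectory:
$$\Delta_h=\hat Q_h-\mathcal T_h\hat V_{h+1},\qquad Z=\sum_{h=1}^H\Delta_h(z_h).\tag{4}$$
The first lemma is the source of the fast rate. It involves neither the data nor $\pi^*$.

**Lemma 5.4 (Duality Gap via Bellman Residuals).** *Let $\hat Q_1,\dots,\hat Q_H$ be any bounded functions, with stage equilibria $\hat\pi_h$ and stage values $\hat V_h$, and let $\hat V_{H+1}=0$. With $Z$ as in (4),*
$${\rm Gap}(\hat\pi)\le\frac2\eta\,\mathbb E^{\hat\pi}\big[\cosh(\eta Z)-1\big].$$

The second lemma moves this expectation to a policy that the data cover.

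**Lemma 5.5 (Change of Measure).** *If in addition $|\hat Q_h|\le B$ for all $h$, then $\mathbb P^{\hat\pi}\le e^{3\eta HB}\,\mathbb P^{\pi_1^*,\hat\pi_2}$.*

The third controls the residuals on the data distribution.

**Lemma 5.6 (Regression Error).** *With probability at least $1-\delta$, ROSE satisfies $\mathbb E_{\mu_h}[\Delta_h^2]\le32B^2\iota/n$ for every $h$.*

Since $\cosh x-1$ is quadratic near zero, chaining the three lemmas gives the theorem. Appendix A contains the complete proof.

### 5.2 Optimization Convergence

The error of self-play can be treated as one more residual.

**Lemma 5.7 (Last Iterate as an Exact Equilibrium).** *Suppose $\eta B\le1/2$, and let $\hat Q_h,\hat V_h,\pi_h^{(T)}$ be computed by SOS-MD. There are functions $\tilde Q_h$ with stage equilibria $\pi_h^{(T)}$ and stage values $\hat V_h$ such that $\|\tilde Q_h-\hat Q_h\|_\infty\le4B/(T+1)$.*

### 5.3 Total Sample Complexity

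**Corollary 5.8.** *Suppose Assumption 5.1 holds and $\eta\le1/(4HB)$. With probability at least $1-\delta$, the output of SOS-MD satisfies, for an absolute constant $c$,*
$${\rm Gap}(\pi^{(T)})\le c\,\eta H^2B^2\Big(\frac{C_{\rm uni}\,\iota}{n}+\frac1{T^2}\Big).$$

This sharpens Corollary 6.9 of Chen et al. In particular, $T\ge\sqrt n$ iterations per stage suffice to match the statistical error. Lemma 5.7 and Corollary 5.8 are proved in Appendix B.

## 6. Discussion

**Comparison with the Original Analysis.** Chen et al. split each player's exploitability into two terms around $\pi^*$. They control these terms through smoothness of best responses, stability of values and strong monotonicity of the stage games. They then unroll $\hat Q_h-Q_h^*$ into regression errors, changing measure several times along the way. Lemma 5.4 reaches the regression errors directly. We never need to show that $\hat\pi-\pi^*$ or $\hat Q-Q^*$ tends to zero. Of the original ingredients, only one likelihood-ratio bound and the regression estimate remain.

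**Dependence on the Regularization.** For $H=1$, Zhang et al. (2026) obtain a bound polynomial in $\eta$. For $H=2$, ROSE admits no such bound, so the exponential factor in Theorem 5.2 cannot be dropped. The following example is in the spirit of known failures of plug-in estimators on rarely observed actions (see Liu, 2026).

Take $\eta\ge6$, uniform references and noiseless rewards. Player 1 first chooses *out*, earning $1/2$ and nothing afterwards, or *in*, earning $0$. After *in*, Player 2 chooses $b\in\{0,1\}$ and pays $b$. All other choices have no effect.

At equilibrium, $b=1$ has probability at most $e^{-\eta}$, and the value after *in* is at most $\eta^{-1}\log2$. Hence *in* has probability at most $\varepsilon=2e^{-\eta/2}$. Every unilateral deviation therefore reaches $(\textit{in},1)$ with probability at most $\varepsilon$.

Let the behavior policy always play *in*, followed by $b=1$ with probability $\varepsilon$. Let $\mathcal Q_2=\{r_2^\star,f\}$, where $f$ changes the payoff of $(\textit{in},1)$ to $-1$. Let $\mathcal Q_1$ consist of the backups of their two stage values. Our assumptions hold with $B=N=2$ and $C_{\rm uni}=1$.

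If $n\le e^{\eta/2}/4$, then with probability at least $1/2$ no sample has $b=1$, and ROSE may select $f$. In that case $\hat\pi_2$ plays $b=1$ with probability at least $1-e^{-\eta}$. The deviations *in* and $b=0$ then give
$${\rm Gap}(\hat\pi)\ge\big(1-e^{-\eta}-\eta^{-1}\log2\big)-\big(\tfrac12+\eta^{-1}\log2\big)\ge\tfrac14.$$

## 7. Conclusion

The fast rate of ROSE follows from one inequality between the duality gap and the cumulative Bellman residual, in which the first-order errors of the two players cancel. The argument improves the horizon dependence, allows arbitrary reference policies and extends to SOS-MD. We have not determined the optimal dependence on $H$, either in the rate or in the range of $\eta$.

## Appendix A. Proof of Statistical Efficiency (Theorem 5.2)

### A.1 Proof of Lemma 5.4 (Duality Gap via Bellman Residuals)

For every $h$, $s$ and $a_1$,
$$\hat V_h(s)=\hat Q_h(s,a_1,\hat\pi_{h,2})-\eta^{-1}\log\frac{\hat\pi_{h,1}(a_1|s)}{\pi^{\rm ref}_{h,1}(a_1|s)}+\eta^{-1}{\rm KL}(\hat\pi_{h,2}\|\pi^{\rm ref}_{h,2})(s).\tag{5}$$
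Indeed, by (1) the right side does not depend on $a_1$, and its average under $\hat\pi_{h,1}$ is the stage value.

Fix a deviation $\pi=(\pi_1,\hat\pi_2)$ of Player 1, and put
$$v=\mathbb E_{s\sim\rho}\hat V_1(s),\qquad L=\frac{d\mathbb P^\pi}{d\mathbb P^{\hat\pi}}=\prod_{h=1}^H\frac{\pi_{h,1}(a_{h,1}|s_h)}{\hat\pi_{h,1}(a_{h,1}|s_h)}.$$
By the definition of $\Delta_h$,
$$\mathbb E^\pi\hat Q_h(z_h)=\mathbb E^\pi\big[r_h^\star(z_h)+\Delta_h(z_h)+\hat V_{h+1}(s_{h+1})\big].\tag{6}$$
Evaluate (5) at $(s_h,a_{h,1})$, take $\mathbb E^\pi$, substitute (6) and sum over $h$. The values telescope. Since $\log(\hat\pi_{h,1}/\pi^{\rm ref}_{h,1})=\log(\pi_{h,1}/\pi^{\rm ref}_{h,1})-\log(\pi_{h,1}/\hat\pi_{h,1})$, we obtain
$$v=J(\pi)+\mathbb E^\pi Z+\eta^{-1}\mathbb E^\pi\log L.\tag{7}$$
(Deviations with $\mathbb E^\pi\log L=\infty$ have $J(\pi)=-\infty$ and may be ignored.) Now $\log x\le x-1$ gives
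$$\eta\big(J(\pi_1,\hat\pi_2)-v\big)=\mathbb E^\pi\log\frac{e^{-\eta Z}}{L}\le\mathbb E^\pi\frac{e^{-\eta Z}}{L}-1\le\mathbb E^{\hat\pi}e^{-\eta Z}-1.$$
Exchanging the players negates $J$, $v$ and $Z$. Hence, for every $\pi_2$,
$$\eta\big(v-J(\hat\pi_1,\pi_2)\big)\le\mathbb E^{\hat\pi}e^{\eta Z}-1.$$
Add the two inequalities and maximize over $\pi_1$ and $\pi_2$. ∎

### A.2 Proof of Lemma 5.5 (Change of Measure)

Fix $(h,s)$. By (1), the function $\log(\hat\pi_{h,1}/\pi^*_{h,1})(\cdot|s)$ differs by a constant from
$$\eta\big[\hat Q_h(s,\cdot,\hat\pi_{h,2})-Q_h^*(s,\cdot,\pi^*_{h,2})\big].$$
Its maximum therefore exceeds its minimum by at most $\eta(2B+H)\le3\eta B$. The minimum is at most $0$, because both policies sum to one. Thus $\hat\pi_{h,1}\le e^{3\eta B}\pi^*_{h,1}$. The two trajectory laws differ only in these $H$ factors. ∎

### A.3 Proof of Lemma 5.6 (Regression Error)

The function $\hat V_{h+1}$ is determined by $\hat Q_{h+1}$, or is zero when $h=H$. So it lies in a data-independent set of at most $N$ functions, each bounded by $B$ by (2). Fix $h$, a function $V$ in this set with $g:=\mathcal T_hV\in\mathcal Q_h$, and $f\in\mathcal Q_h$. Put $u=f-g$, so that $|u|\le2B$.

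For one sample $(z,r,s')$, let $y=r+V(s')$ and $w=y-g(z)$. Given $z$, the variable $w$ is the reward noise plus an independent centered variable lying in an interval of length $2B$. By Hoeffding's lemma, for all real $t$,
$$\mathbb E[e^{tw}\mid z]\le e^{t^2(1+B^2)/2}\le e^{t^2B^2}.$$
The loss of $g$ minus the loss of $f$ on this sample is
$$X=(g(z)-y)^2-(f(z)-y)^2=2u(z)w-u(z)^2.$$
Take $t=u(z)/(4B^2)$ and use $e^{-x}\le1-x/2$ on $[0,1]$. This gives
$$\mathbb E\,e^{X/(8B^2)}\le\mathbb E_{\mu_h}e^{-u^2/(16B^2)}\le1-\frac{\mathbb E_{\mu_h}[u^2]}{32B^2}.$$
By independence of the $n$ samples and Markov's inequality,
$$\mathbb P\Big(\sum_{i=1}^nX_i\ge0\Big)\le\exp\Big(-\frac{n\,\mathbb E_{\mu_h}[u^2]}{32B^2}\Big).$$

There are at most $HN^2$ triples $(h,V,f)$. By a union bound, with probability at least $1-\delta$, every triple with $\sum_iX_i\ge0$ satisfies $\mathbb E_{\mu_h}[u^2]\le32B^2\iota/n$. By completeness and least-squares optimality, $(h,\hat V_{h+1},\hat Q_h)$ is such a triple, and for it $u=\Delta_h$. ∎

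### A.4 Proof of Theorem 5.2 (Main Statistical Bound)

Completeness makes each $\Delta_h$ a difference of two members of $\mathcal Q_h$, so $|Z|\le2HB$. Taylor's theorem gives $2(\cosh x-1)\le x^2e^{|x|}$, and Cauchy–Schwarz gives $Z^2\le H\sum_h\Delta_h(z_h)^2$. Therefore
$$\begin{aligned}
{\rm Gap}(\hat\pi)&\le\eta\,e^{2\eta HB}\,\mathbb E^{\hat\pi}[Z^2]&&\text{(Lemma 5.4)}\\
&\le\eta H\,e^{5\eta HB}\sum_{h=1}^H\mathbb E^{\pi_1^*,\hat\pi_2}\big[\Delta_h(z_h)^2\big]&&\text{(Lemma 5.5)}\\
&\le\eta H\,e^{5\eta HB}\,C_{\rm uni}\sum_{h=1}^H\mathbb E_{\mu_h}[\Delta_h^2]&&\text{(Assumption 5.1).}
\end{aligned}$$
The assumption holds for all policies of Player 2, so it applies to the data-dependent $\hat\pi_2$. By Lemma 5.6, the last sum is at most $32HB^2\iota/n$ with probability at least $1-\delta$. The second claim follows from $32e^{5/4}<112$. ∎

## Appendix B. Proof of Optimization Convergence

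### B.1 Proof of Lemma 5.7 (Last Iterate as an Exact Equilibrium)

Fix $(h,s)$ and use the notation of (3). Let
$$R_t=\max\big\{\|x_t-Gq_t\|_\infty,\ \|y_t-G^\top p_t\|_\infty\big\},\qquad R_0\le B.$$
Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, at output $p$, its derivative in direction $d$ has $\ell_1$-norm $\mathbb E_p|d-\mathbb E_pd|\le\sqrt{{\rm Var}_p(d)}\le\|d\|_\infty$. Hence $\|p_{t+1}-p_t\|_1$ and $\|q_{t+1}-q_t\|_1$ are at most $\eta\beta_tR_t$. By (3),
$$x_{t+1}-Gq_{t+1}=(1-\beta_t)(x_t-Gq_t)+G(q_t-q_{t+1}),$$
and likewise for $y_{t+1}-G^\top p_{t+1}$. Since $\eta B\le 1/2$,
$$R_{t+1}\le(1-\beta_t+\eta B\beta_t)R_t\le\frac{t+1}{t+2}R_t.$$
Thus $R_T\le B/(T+1)$.

Let $\phi$ be $x_T-Gq_T$ minus its $p_T$-mean, and let $\psi$ be $y_T-G^\top p_T$ minus its $q_T$-mean. Define
$$\tilde Q_h(s,a_1,a_2)=G(a_1,a_2)+\phi(a_1)+\psi(a_2).$$
This differs from $G$ by at most $4R_T$. Up to additive constants, $\tilde Q_h(s,\cdot,q_T)=x_T$ and $\tilde Q_h(s,p_T,\cdot)=y_T$. So $(p_T,q_T)$ satisfies (1) for $\tilde Q_h$. Since $\phi$ and $\psi$ are centered, the stage value is $\hat V_h(s)$. ∎

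### B.2 Proof of Corollary 5.8 (Total Error Bound)

Define $\Delta_h$ and $Z$ by (4), using the estimates of SOS-MD. Since $T\ge1$, Lemma 5.7 and (2) give $|\tilde Q_h|\le3B$ and $|\hat V_h|\le3B$.

Lemma 5.5 thus applies to $\tilde Q$ with $3B$ in place of $B$. The proof of Lemma 5.6 also applies to $\Delta_h$ with $3B$, because $\hat V_{h+1}$ is still determined by $\hat Q_{h+1}$. As in Appendix A.4, with probability at least $1-\delta$,
$$\mathbb E^{\pi^{(T)}}[Z^2]\le288\,e^{9/4}\,H^2B^2C_{\rm uni}\,\iota/n.$$

The cumulative residual $\tilde Z$ of $\tilde Q$ satisfies $|\tilde Z-Z|\le4HB/(T+1)$. In particular, $\eta|\tilde Z|\le4\eta HB\le1$. Applying Lemma 5.4 to $\tilde Q$ gives
$${\rm Gap}(\pi^{(T)})\le e\,\eta\,\mathbb E^{\pi^{(T)}}[\tilde Z^2]\le2e\,\eta\Big(\mathbb E^{\pi^{(T)}}[Z^2]+\frac{16H^2B^2}{(T+1)^2}\Big).$$
Combining the two displays proves the corollary. ∎
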